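# The Cost of Partial Participation: Convex Federated Learning Takes $(N/K)\,d^{1/2\pm o(1)}$ Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server with $N$ clients contacts only $K$ of them per round, and adaptive samplers try to choose these clients well. We determine how much any such choice can achieve for convex problems in dimension $d$ at high accuracy. Every protocol needs $(N/K)\,d^{1/2-o(1)}$ rounds, even with unlimited local computation, unlimited downlink and arbitrary replies of polynomial length. An unbiased adaptive sampler with independent sampling, K-Probe, attains $\tilde O((N/K)\sqrt d)$ rounds once $N/K$ exceeds a fixed polynomial in $d$ and $\log(N/\epsilon)$. The lower bound embeds $T$ steps of pointer chasing in a linear program with $T^{2+o(1)}$ variables and polynomial error tolerance. It also shows that linear programming in polynomial space requires $d^{1/2-o(1)}$ streaming passes, which matches the pass count of interior-point methods.

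## 1 Introduction

We consider cross-device federated learning (FL) with the objective

$$\min_{x\in\mathcal X} f(x):=\sum_{i=1}^N\lambda_i f_i(x),\qquad \mathcal X=[0,1]^d. \tag{1}$$

The weights $\lambda_i\ge0$ are public and sum to one, and only client $i$ knows $f_i$. The server can afford $K$ clients per round. Optimal client sampling (Chen et al., 2022) chooses them using the update norms of all clients. Online samplers (Borsos et al., 2018; El Hanchi & Stephens, 2020; Zeng et al., 2023) learn these norms from partial feedback. In particular, the K-Vib sampler of Zeng et al. uses the **independent sampling procedure (ISP)**, which includes each client $i$ independently with a probability $p_i$.

These guarantees concern the variance of one estimator inside one optimizer. They leave open the question that motivates them: *how many rounds does FL need when the sampler, the optimizer and the messages are all chosen as well as possible?* Algorithm 1 describes this whole design space.

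> **Algorithm 1: FL with an arbitrary client sampler**
>
> In each round:
> 1. **Sampling.** The server selects a cohort by any randomized rule based on the history.
> 2. **Broadcast.** It sends each selected client a message of any length.
> 3. **Feedback.** Each selected client performs any computation and returns $B$ bits.
>
> Finally, the server outputs $\hat x\in\mathcal X$.

For general convex losses, cutting planes give $\tilde O(Nd/K)$ rounds. Lower bounds that force many rounds usually restrict what a client may send, and Arjevani & Shamir (2015) asked for multi-round bounds without such assumptions. To our knowledge, no bound polynomial in $d$ was known at polynomial accuracy when replies are long enough to carry Hessians.

**Contributions.** We prove that every protocol makes $Nd^{1/2-o(1)}$ client contacts (Theorem 4.1). We then give a sampler that makes $\tilde O(N\sqrt d)$ contacts in the cross-device regime (Theorem 5.1). Together these determine the round complexity in that regime up to a factor $d^{o(1)}$. The same construction determines the exponent of the pass complexity of streaming linear programming (Corollary 4.1). Related work is discussed in Appendix A.

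## 2 Preliminaries

**Assumption 2.1 (Convex losses).** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz in the Euclidean norm.

We fix a minimizer $x^*$ of (1) and write $f^*=f(x^*)$. A protocol *solves* (1) if $f(\hat x)\le f^*+\epsilon$ with probability at least $2/3$ on every instance.

**Remark 2.1 (Communication budget).** A *contact* is one reply from one client. A protocol with $R$ rounds and expected cohort size at most $K$ makes at most $KR$ contacts in expectation. Our lower bound counts contacts and allows them to be made one at a time. Our upper bound never exceeds $K$ contacts per round. A *sweep* contacts every client once and takes $\lceil N/K\rceil$ rounds.

**Definition 2.1 (Unique walk).** A layered graph has edge sets $E_1,\dots,E_T\subseteq V\times V$, where $V=[n]$. It has a *unique walk* $v_0=1,v_1,\dots,v_T$ if, for every $t$, the only edge of $E_t$ leaving $v_{t-1}$ is $(v_{t-1},v_t)$. All other edges are *decoys* and may be arbitrary.

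**Lemma 2.1 (Codes with few agreements).** Let $\mathcal S$ be a finite set, $q\ge1$ an integer, and $\Lambda\ge2\log_2|\mathcal S|$ an integer. There is a map $\mathcal S\to[q]^q$ under which the images of distinct elements agree in at most $\Lambda$ positions.

*Proof.* Two uniformly random words agree in more than $\Lambda$ positions with probability at most $\binom q{\Lambda+1}q^{-\Lambda-1}\le 1/(\Lambda+1)!\le2^{-\Lambda}$. There are fewer than $2^\Lambda$ pairs. ∎

## 3 Case Study on Pointer Chasing

If the edges are scattered among the clients, each step of the walk costs a constant fraction of a sweep. We therefore want a convex problem whose solution follows a long walk. Two direct attempts show the difficulty.

Take a code $c:V\to[q]^q$ from Lemma 2.1 and define the *tag*

$$b_t(v)=\frac1q\sum_{k}x[t,k,c(v)_k].$$

Writing the codeword of $v_t$ into layer $t$ gives $b_t(v_t)=1$, while every other tag is at most $\Lambda/q$. For each edge $(v,w)\in E_{t+1}$, impose

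$$b_{t+1}(w)\ge b_t(v)-\eta\,(1-b_t(v)),\qquad \eta=2\Lambda/q\le 1. \tag{2}$$

The intended solution satisfies (2) for all edges. Along the walk, (2) allows the deficit $1-b_t(v_t)$ to grow by a factor $1+\eta$ per layer.

**Example 3.1 (Short tags).** With $q=2\Lambda$ the dimension is $O(T\Lambda^2)$. However, the deficit can double at every layer, so the reduction needs accuracy $2^{-T}$.

**Example 3.2 (Long tags).** With $q=2\Lambda T$ the deficit grows by at most a constant factor. However, the dimension is of order $T^3\Lambda^2$, which gives only $T\approx d^{1/3}$.

**Slack can depend on the address.** The slack in (2) is needed only for decoys whose codewords overlap the true one. We make many copies of each layer and replace the constant $1$ in (2) by a *mass* variable of the copy. The intended solution puts mass only on the copies that the true walk visits.

**A second code resets the error.** Split time into windows. The vertex at the start of a window selects, through a codeword, which copies are used during that window. A decoy start then meets the true copies only $\Lambda$ times. This lets us bound the total mass of a window in terms of its incoming tag, and that bound prevents deficits from compounding.

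**The repair can be iterated.** A repaired window obeys an inequality of the same form as (2), with $\eta$ larger by only $4\Lambda$. A window of $q$ steps multiplies the length by $q$ and the dimension by $q^2$. Iterating gives dimension $T^{2+o(1)}$.

## 4 General Lower Bound for FL with Client Sampling

**Theorem 4.1 (FL with arbitrary client sampling).** There are absolute constants $c,d_0$ such that the following holds. Let $d\ge d_0$, $N\ge2$, $B\ge1$ and $\ln(NB)\le d^{1/3}$. Let $\lambda_i=1/N$ and $\epsilon\le1/(10Nd^2)$. Every protocol that solves (1) under Assumption 2.1 makes, on some instance, at least

$$N\sqrt d\;\exp\!\Big(-c\sqrt{\ln d\cdot\ln\ln(NBd)}\Big) \tag{3}$$

contacts in expectation. In particular, if $\ln(NB)=d^{o(1)}$, a protocol with budget $K$ needs $(N/K)\,d^{1/2-o(1)}$ rounds.

The theorem follows from two lemmas. All three statements are proved in Appendix C.

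**Lemma 4.1 (Embedding a walk in a linear program).** Let $n\ge2$, $J\ge1$, $\ell\ge1$ and $\Lambda\ge2(J+1)\log_2n$ be integers. Put

$$G=4\Lambda,\qquad T=\ell^JG^{J(J-1)/2},$$

and suppose $d\ge4T^2\ell^2G^{2J}$. There is a public system of inequalities $a(x)\ge0$ on $\mathbb R^d$, and a further system for each possible edge of each layer. Each $a$ is affine, has $O(\log d)$-bit rational coefficients, and satisfies $\|\nabla a\|_1\le d$. There are $d^{O(1)}n^{J+2}$ inequalities in all.

For a graph with a unique walk, take the public system together with the systems of its edges. Then:

1. Some $x\in\{0,1\}^d$ satisfies all these inequalities.
2. If $x\in[0,1]^d$ violates none of them by more than $1/(10d)$, then a fixed coordinate of $x$ exceeds $1/2$ exactly when $v_T$ is odd.

**Lemma 4.2 (Cost of following a scattered walk).** Let $N\ge2$, and let $n\ge16(NT)^3B$ be even. There is a distribution over graphs with a unique walk, with the edges divided among $N$ clients, for which the following holds. Every protocol that outputs the parity of $v_T$ with probability at least $2/3$ makes at least $NT/2400$ contacts in expectation.

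**Interpretation of Theorem 4.1.** The bound covers biased and unbiased samplers, local training, control variates and second-order methods. A speed-up linear in $K$ is the most that any of them can obtain. Even an oracle sampler that reads a $B$-bit score from every client in every round needs $d^{1/2-o(1)}$ rounds, since it makes at most $2N$ contacts per round.

The hard losses are maxima of affine functions, each described by $O(d\log d)$ bits. Hence (3) also holds for an exact real-valued first-order oracle.

Nonsmoothness is not essential. Replace each loss by its Moreau envelope with parameter $\epsilon/4$, and add $\epsilon\|x\|^2/(8d)$. This changes values on $\mathcal X$ by at most $\epsilon/8$. So (3) holds at accuracy $\epsilon/2$ for smooth, strongly convex losses with condition number $O(d/\epsilon^2)$.

**Corollary 4.1 (Streaming linear programming).** Fix $\gamma>0$ and $a\ge1$, and let $d$ be large. Consider streams of $d^{O_{\gamma,a}(1)}$ linear inequalities with $O(\log d)$-bit coefficients that are feasible in $[0,1]^d$. Suppose a randomized algorithm uses $d^a$ bits of memory and, with probability $2/3$, finds a point of $[0,1]^d$ violating no inequality by more than $1/(10d)$. Then it needs at least $d^{1/2-\gamma}$ passes.

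Liu et al. (2023) solve linear programs in $\tilde O(\sqrt d\log(1/\epsilon))$ passes and $\tilde O(d^2)$ space with an interior-point method. Corollary 4.1 shows that no algorithm with polynomial memory improves the exponent.

## 5 Theories of the K-Probe Sampler

We now attain the exponent $1/2$ for arbitrary convex losses. Write

$$Q=c_0\,d\ln(Nd/\epsilon),\qquad \rho=N^{-1/4},$$

where $c_0$ is a large absolute constant and $\epsilon\le1/2$.

### 5.1 An Unbiased Estimate of the Objective

At an *anchor* $y$, one sweep collects all values and subgradients. Define the residuals

$$g_i(x)=\lambda_i\big[f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle\big]\ge0.$$

The server knows the affine function $\bar f=f-\sum_ig_i$. For a cohort $S$ drawn by ISP, the function

$$\hat f(x)=\bar f(x)+\sum_{i\in S}\frac{g_i(x)}{p_i} \tag{4}$$

is convex and unbiased for $f$. It is accurate on any region where all clients with $p_i<1$ have small residuals.

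### 5.2 Finding the Clients That Matter

Convexity lets a few random probes test a whole ellipsoid. If a residual is large anywhere near the mean of a log-concave distribution, then it is large at a random point with constant probability. We give probability one to the clients that fail this test. A small pilot cohort defines a region $P$ in which few clients can fail.

Let $\pi_\theta$ be the distribution on $P$ with density proportional to $e^{\langle\theta,x\rangle}$. Let $r$ be a small absolute constant, and set

$$\beta_1=\frac{r^2}{200\sqrt d},\qquad \beta_{t+1}=\Big(1+\frac r{20\sqrt d}\Big)\beta_t.$$

> **Algorithm 2: K-Probe**
>
> Start from any $y\in\mathcal X$ and $\Delta=\sqrt d$. While $\Delta>\epsilon$, run the following epoch.
>
> 1. Sweep at $y$ to define the residuals. Set $\tau=\Delta N^{-3/4}$.
> 2. Draw a pilot cohort $S_0$ by ISP with $p_i=\rho$. Set $P=\{x\in\mathcal X:\sum_{i\in S_0}g_i(x)\le\rho Q^7\Delta\}$ and $\theta_0=0$.
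> 3. For $t=1,2,\dots$, up to the first $t$ with $\beta_t\ge16d/\Delta$:
>    - Estimate the mean and covariance of $\pi_{\theta_{t-1}}$ by $\hat z$ and $\hat\Sigma$. Let $\mathcal E=\{x:\|x-\hat z\|_{\hat\Sigma^{-1}}\le r\}$.
>    - Draw $\lceil4\ln(NQ^3)\rceil$ probes from $\pi_{\theta_{t-1}}$ and sweep at each.
>    - Set $p_i=1$ if $g_i>\tau$ at some probe, and $p_i=\rho$ otherwise. Draw a fresh cohort by ISP and form (4).
>    - With $q(x)=\langle\theta_{t-1},x\rangle+\frac12\|x-\hat z\|_{\hat\Sigma^{-1}}^2$, minimize $\beta_t\hat f+q$ over $\mathcal E$ to within $r^3$. Call the result $w_t$ and set $\theta_t=\nabla q(w_t)$.
> 4. Using the last $\mathcal E$, $\hat f$ and $w_t$, draw the new $y$ uniformly from $Y=\{x\in\mathcal E:\hat f(x)\le\hat f(w_t)+\Delta/4\}$. Halve $\Delta$.
>
> Output $y$.

Sampling from $\pi_\theta$ involves only the pilot cohort. Minimizing $\hat f$ and sampling from $Y$ involve only the current cohort. A large cohort is served over several rounds.

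### 5.3 Upper Bound on the Number of Rounds

**Theorem 5.1 (FL with K-Probe).** There is an absolute constant $c_1$ such that, under Assumption 2.1 and $N/K\ge Q^{c_1}$, K-Probe solves (1) in

$$O\Big(\frac NK\,\sqrt d\,\ln^3\frac{Nd}{\epsilon}\Big)$$

rounds. Each contact is one first-order query, and replies of $B=O(d\ln(d/\epsilon))$ bits suffice.

*Proof sketch.* The covariance ellipsoids of $\pi_\theta$ are the Dikin ellipsoids of the entropic barrier of $P$. The central path of this barrier can be followed with $\tilde O(\sqrt d)$ such ellipsoids. On each of them, the probes make (4) uniformly accurate. Appendix D gives the full proof. ∎

**Optimal rate of FL with client sampling.** Suppose $\epsilon\le1/(10Nd^2)$, $\ln(NB/\epsilon)=d^{o(1)}$, $N/K\ge Q^{c_1}$, and $B$ is large enough for Theorem 5.1. Then the minimax number of rounds is

$$\frac NK\,d^{1/2\pm o(1)}.$$

Thus, in this regime, unbiased estimation with independent sampling is optimal among all protocols up to a factor $d^{o(1)}$.

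## 6 Discussion & Conclusion

**Extension & Limitation.** Taking $K=1$ determines the first-order oracle complexity of high-accuracy convex finite sums with many components, namely $Nd^{1/2\pm o(1)}$.

The results concern convex losses at high accuracy. They do not give the optimal rate for the stochastic nonconvex setting of Zeng et al. (2023). The lower bound holds for every $K$, but our matching upper bound requires $N/K$ to be a large polynomial. K-Probe is a theoretical algorithm, and we report no experiments. We do not know whether the subpolynomial loss in (3) can be made polylogarithmic.

In summary, adaptive sampling reduces the cost of convex FL from $d$ sweeps to about $\sqrt d$ sweeps, and no protocol can reduce the exponent further.

# Appendices

## A Related Work

**Lower Bounds for FL.** Woodworth & Srebro (2016) and Peng et al. (2026) prove tight finite-sum bounds for oracle algorithms in high dimension. Arjevani & Shamir (2015) and Wang (2026) bound multi-round communication under span restrictions. The parallel lower bounds of Nemirovski (1994) and Bubeck et al. (2019) use an oracle for the whole objective, so they do not cover clients who can describe their own losses. Tsitsiklis & Luo (1987) and Vempala et al. (2020) bound the total number of bits.

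**Distributed Linear Programming.** Assadi et al. (2019) give pass–space trade-offs, with a lower bound in two dimensions. Building on Lee & Sidford (2014), Ghadiri et al. (2024) solve well-conditioned linear programs with $\tilde O(Nd^{3/2}+d^2)$ bits. For general convex losses that depend on all coordinates, their bound and that of Dong et al. (2022) correspond to $\tilde O(Nd)$ first-order queries.

**Techniques.** Pointer chasing is a classical source of round and pass lower bounds (Nisan & Wigderson, 1993; Guruswami & Onak, 2016). Lemma 4.2 is a variant with hidden owners, and the codes of Lemma 2.1 are standard designs (Nisan & Wigderson, 1994). The main new ingredient is Lemma 4.1.

K-Probe combines four earlier ideas: Clarkson's (1995) sampling of violated constraints, control variates (Johnson & Zhang, 2013), proximal path following (Tran-Dinh et al., 2014), and sampling access to the entropic barrier (Abernethy & Hazan, 2016).

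## B Useful Lemmas

**Lemma B.1 (A random cell is nearly unaffected).** Let $\mu$ be a product law on finitely many layers of $n$ cells. In each of a fixed set of layers, choose a uniform cell and a value from that cell's law, all independently. Let $Z$ record these choices, and let $\mu(\cdot\mid Z)$ fix the chosen cells to the chosen values. For every event $\mathcal R$ with $\mu(\mathcal R)>0$,

$$\mathbb E\,|\mu(\mathcal R\mid Z)-\mu(\mathcal R)|\le\mu(\mathcal R)\sqrt{\tfrac2n\ln\tfrac1{\mu(\mathcal R)}}.$$

*Proof.* Fix the positions. By Bayes' rule, the left side divided by $\mu(\mathcal R)$ is the $\ell_1$ distance between the laws of these cells under $\mu(\cdot\mid\mathcal R)$ and under $\mu$. The $n$ simultaneous cyclic shifts of the positions are disjoint. Since $\mu$ is a product law, their KL divergences sum to at most $\ln(1/\mu(\mathcal R))$. Average over the positions and apply Pinsker's and Jensen's inequalities. ∎

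**Lemma B.2 (Entropic barrier; Bubeck & Eldan, 2015; Chewi, 2023).** For a convex body $P\subset\mathbb R^d$, let $\Phi$ be the convex conjugate of $\theta\mapsto\ln\int_Pe^{\langle\theta,x\rangle}dx$. Then $\Phi$ is a $d$-self-concordant barrier for $P$. If $\pi_\theta$ has mean $z$ and covariance $\Sigma$, then $\nabla\Phi(z)=\theta$ and $\nabla^2\Phi(z)=\Sigma^{-1}$.

Write $\|\cdot\|_x$ for the norm given by $\nabla^2\Phi(x)$, and $\|\cdot\|_x^*$ for its dual. We use the following standard consequences (Nesterov, 2004, Chapter 4). Here $x$ is an interior point and $s=\|x'-x\|_x$.

- **(S1)** If $s<1$, then $x'\in P$. If $s\le1/4$, then $\nabla^2\Phi(x')$ is within a factor $1\pm O(s)$ of $\nabla^2\Phi(x)$. The same Hessian comparison holds for the conjugate of $\Phi$.
- **(S2)** For interior $x'$, we have $\langle\nabla\Phi(x')-\nabla\Phi(x),x'-x\rangle\ge s^2/(1+s)$.
- **(S3)** We have $\|\nabla\Phi(x)\|_x^*\le\sqrt d$. For $x'\in P$, we have $\langle\nabla\Phi(x),x'-x\rangle\le d$. If this inner product is nonnegative, then $s\le3d$.

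**Lemma B.3 (Log-concave measures; Kalai & Vempala, 2006; Lovász & Vempala, 2006, 2007).**

1. A real log-concave variable with mean $0$ and variance $1$ has density at most $1$ and is nonnegative with probability at least $1/e$.
2. Suppose $P$ contains a known ball of radius $r_0$ and has diameter at most $R_0$. Then $\pi_\theta$ can be sampled within total variation $\zeta$ using a number of membership queries polynomial in $d$, $\ln(R_0/r_0)$, $\ln(2+\|\theta\|R_0)$ and $\ln(1/\zeta)$.

## C Detailed Proofs of the Lower Bound

### C.1 The Embedding: Proof of Lemma 4.1

**Parameters.** For $0\le j\le J$, set

$$\ell_j=\ell G^{J-j},\qquad L_j=\ell_1\cdots\ell_j\quad(L_0=1),\qquad \eta_j=\frac{G}{2\ell_j}.$$

Then $T=L_J$ and $d\ge4T^2\ell_0^2$. Moreover,

$$\ell_j\eta_{j-1}=\tfrac12,\qquad\eta_j=G\eta_{j-1},\qquad\eta_0=2\Lambda/\ell_0,\qquad\Lambda/\ell_0\le\tfrac14. \tag{5}$$

A *level-$j$ window* is a set of times on which $\lfloor t/L_j\rfloor$ is constant.

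**States.** A state is $s=(s_0,\dots,s_J)\in V^{J+1}$, and we write $s_{\ge j}=(s_j,\dots,s_J)$. Let $s\oplus_tw$ be the state obtained by replacing $s_j$ with $w$ for every $j$ such that $L_j$ divides $t$.

The *true state* $s(t)$ has coordinates $s(t)_j=v_{L_j\lfloor t/L_j\rfloor}$. It records the vertex at the start of each current window. Thus $s(t+1)=s(t)\oplus_{t+1}v_{t+1}$, and $s(t)_{\ge j}$ is constant on level-$j$ windows.

**Addresses.** By Lemma 2.1, choose codes $c_j:V^{J-j+1}\to[\ell_j]^{\ell_j}$ with at most $\Lambda$ agreements, for $0\le j\le J$. Number their positions from $0$. For $1\le j\le J$ and $0\le t\le T$, let $\alpha_j(t,s)$ be the letter of $c_j(s_{\ge j})$ in position $\lfloor t/L_{j-1}\rfloor\bmod\ell_j$.

Put $\alpha_{>j}=(\alpha_{j+1},\dots,\alpha_J)$. This address depends only on the level-$j$ window of $t$ and on $s_{\ge j+1}$. For $j=J$ it is empty.

**Variables.** There are mass variables $m$, tag variables $y$, and one output variable $o$. Define the linear forms

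$$M_j(t,s)=m\big[j,\lfloor t/L_j\rfloor,\alpha_{>j}(t,s)\big],\qquad
b(t,s)=\frac1{\ell_0}\sum_{k=0}^{\ell_0-1}y\big[t,\alpha_{>0}(t,s),k,c_0(s)_k\big].$$

There are $T$ full addresses. The number of variables is therefore at most $(T+1)T(\ell_0^2+J+1)+1\le4T^2\ell_0^2\le d$. Any remaining coordinates are unused.

**Inequalities.** An edge $(v,w)\in E_{t+1}$ contributes, for every state $s$ with $s_0=v$,

$$b(t+1,s\oplus_{t+1}w)\ge b(t,s)-\eta_0\big(M_0(t,s)-b(t,s)\big). \tag{6}$$

The public system has three parts. First, for all $j$, $t$ and $s$,

$$M_j(t,s)\ge b(t,s). \tag{7}$$

Second, for every $j\ge1$, every multiple $t<T$ of $L_j$, and every $s$ with $s_0=\dots=s_j$,

$$\sum_{k=0}^{\ell_j-1}\big(M_{j-1}(t+kL_{j-1},s)-b(t,s)\big)\le2\Lambda\big(M_j(t,s)-b(t,s)\big). \tag{8}$$

Third, writing $\bar v=(v,\dots,v)$,

$$b(0,\bar1)\ge1,\qquad o\ge b(T,\bar v)-\tfrac14\ \ (v\text{ odd}),\qquad 1-o\ge b(T,\bar v)-\tfrac14\ \ (v\text{ even}). \tag{9}$$

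Each inequality has gradient of $\ell_1$ norm at most $3\ell_0\le d$. The claims about bit length and the number of inequalities are immediate.

**Feasibility.** Set to $1$ every variable that appears in some $M_j(t,s(t))$ or $b(t,s(t))$. Let $o=1$ exactly when $v_T$ is odd. Set all other variables to $0$.

The true address $\alpha_{>j}(t,s(t))$ is constant on each level-$j$ window. Hence

$$M_j(t,s)=\mathbf 1\{\alpha_{>j}(t,s)=\alpha_{>j}(t,s(t))\}.$$

Also $b(t,s(t))=1$. For $s\ne s(t)$, the code $c_0$ gives

$$0\le b(t,s)\le\frac\Lambda{\ell_0}M_0(t,s). \tag{10}$$

Since $M_0\le M_j$, these facts give (7). They also give (9), because $s(0)=\bar1$ and $s(T)=\bar v_T$.

Consider (6). If $s=s(t)$, uniqueness of the walk forces $w=v_{t+1}$, and both sides equal $1$. If $s\ne s(t)$, then (10) and (5) make the right side nonpositive. So (6) holds for every edge.

Consider (8). If $s=s(t)$, both sides vanish. Otherwise $s_{\ge j}\ne s(t)_{\ge j}$, because both states have equal coordinates $0,\dots,j$. There are two cases.

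- If $M_j(t,s)=0$, every term in (8) is zero.
- If $M_j(t,s)=1$, the $k$-th mass on the left is $1$ only when $c_j(s_{\ge j})$ and $c_j(s(t)_{\ge j})$ agree in position $k$. The left side is then at most $\Lambda$. The right side is at least $2\Lambda\cdot\frac34$ by (10).

This proves part 1.

**Propagation.** Take any real vector satisfying (6)–(8). Abbreviate $b_t=b(t,s(t))$ and $M_j^t=M_j(t,s(t))$. We claim that for every multiple $t<T$ of $L_j$,

$$b_{t+L_j}\ge b_t-\eta_j(M_j^t-b_t). \tag{11}$$

For $j=0$ this is (6). For $j\ge1$, put

$$t_k=t+kL_{j-1},\qquad U=\sum_{k<\ell_j}\big(M_{j-1}^{t_k}-b_{t_k}\big).$$

Each summand is nonnegative by (7). The induction hypothesis therefore gives

$$b_{t_k}\ge b_t-\eta_{j-1}U\qquad(0\le k\le\ell_j). \tag{12}$$

For $k<\ell_j$ we have $s(t_k)_{\ge j}=s(t)_{\ge j}$, so $M_{j-1}^{t_k}=M_{j-1}(t_k,s(t))$. Now (8), (12) and (5) yield

$$U=\sum_{k<\ell_j}(M_{j-1}^{t_k}-b_t)+\sum_{k<\ell_j}(b_t-b_{t_k})\le2\Lambda(M_j^t-b_t)+\frac U2.$$

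So $U\le G(M_j^t-b_t)$. Substituting into (12) with $k=\ell_j$ proves (11).

**Robustness.** Let $x^\circ$ have all tags equal to $0$ and all level-$j$ masses equal to $\ell_0L_j$. It satisfies each of the homogeneous inequalities (6)–(8) with slack at least $1$. The three slacks are $2\Lambda$, $\ell_0L_j$ and $(2\Lambda-1)\ell_0L_j$.

Suppose $x\in[0,1]^d$ violates no inequality by more than $\zeta=1/(10d)$. Then $x+\zeta x^\circ$ satisfies (6)–(8) exactly and has the same tags as $x$. It has $b_0\ge1-\zeta$ and $M_J^0\le1+\zeta\ell_0T$. Apply (11) with $j=J$, and use $\eta_J\le\ell_0/2$:

$$b_T\ge1-\zeta-\eta_J\zeta(1+\ell_0T)\ge1-\zeta(1+d/4).$$

By (9), $o\ge\frac34-\zeta d>\frac12$ if $v_T$ is odd. Likewise $o<\frac12$ if $v_T$ is even. ∎

### C.2 Hidden Owners: Proof of Lemma 4.2

**The distribution.** Form two groups of $N'=\lfloor N/2\rfloor$ clients. One group serves the odd layers and the other serves the even layers. A leftover client holds nothing.

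A client's *table* has a cell $(t,v)$ for each layer $t$ that it serves and each $v\in V$. Independently, each cell is empty with probability $1-1/N'$. Otherwise it contains a uniform $w\in V$, which represents the edge $(v,w)\in E_t$.

Now draw $\omega=(i_1,v_1,\dots,i_T,v_T)$ with independent entries. Here $v_t$ is uniform in $V$, and the *owner* $i_t$ is uniform in the group serving layer $t$. Overwrite cell $(t,v_{t-1})$ with $v_t$ for client $i_t$, and empty it for the rest of the group. The resulting graph has a unique walk.

Let $Z_t^i$ record the position and content of client $i$'s overwritten cell in layer $t$. No client serves adjacent layers, so each client's records are independent. The content of a record has the original cell law and is independent of its position. The position is uniform when $t\ge2$.

Let $\mu_t^i$ be the product law of the table with only the cells in $Z^i_{\le t}$ fixed. Then:

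- given $Z^i_{\le t}$, the table of client $i$ has law $\mu_t^i$;
- given $\omega$, the tables are independent with laws $\mu_T^i$.

Put $C=\lfloor N'T/40\rfloor$. We first show that a deterministic protocol making exactly $C$ contacts succeeds with probability at most $0.57$.

**The real process.** A history $h$ of replies determines the next client $i$. It also determines the set $\mathcal R_h$ of that client's tables which are consistent with its earlier replies. The possible next replies $u$ partition $\mathcal R_h$ into at most $2^B$ sets $\mathcal R_{h,u}$.

Let $\mathbb P$ be the real law. Under $\mathbb P$, given $\omega$ and $h$, the next reply is $u$ with probability $\mu_T^i(\mathcal R_{h,u})/\mu_T^i(\mathcal R_h)$.

**An ideal process.** Let $\sigma_0=0$. Let $\sigma_t$ be the first contact after $\sigma_{t-1}$ that goes to $i_t$, or $\infty$ if there is none. Contact $k$ has *stage* $t$ if $\sigma_{t-1}<k\le\sigma_t$. Contacts after $\sigma_T$ have stage $T$.

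Define $\mathbb Q$ by drawing $\omega$ as before and generating each stage-$t$ reply with $\mu_t^i$ in place of $\mu_T^i$. If the denominator is zero, use a fixed reply.

Under $\mathbb Q$, the stage-$t$ replies before $\sigma_t$ come from non-owners, whose layer-$t$ cell is empty or absent. These replies can therefore be generated without knowing $i_t$, $v_t$ or any later entry of $\omega$. This has two consequences.

First, the search for each owner is blind. The probability that $\sigma_{t-1}$ is finite and $\sigma_t-\sigma_{t-1}\le N'/20$ is at most $1/20$. If $\sigma_T\le C$, at least $T/2$ gaps are this short. Markov's inequality gives $\mathbb Q(\sigma_T\le C)\le1/10$. On the complementary event, the transcript is independent of $v_T$. The success probability under $\mathbb Q$ is therefore at most $0.55$.

Second, consider a contact $k\le\sigma_T$ with client $i$. Condition on its history $h$, its stage $t$, and $Z^i_{\le t}$. Then the later records $Z^i_{>t}$ still have their original law. Indeed, the conditioning involves $v_t$ only if $i=i_t$, and in that case $i$ does not serve layer $t+1$.

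**Comparing the two processes.** Let $m=CB+\log_2(100T)$. Call a contact *bad* if $\mu_t^i(\mathcal R_h)<2^{-m}$.

Fix $h$ and $t$. Under $\mathbb P$, the table has law $\mu_t^i$ given $Z^i_{\le t}$. So the probability that it lies in $\mathcal R_h$ while $\mu_t^i(\mathcal R_h)<2^{-m}$ is at most $2^{-m}$. There are at most $T2^{CB}$ pairs $(h,t)$. Hence a bad contact occurs under $\mathbb P$ with probability at most $1/100$.

Now take a contact $k\le\sigma_T$ that is not bad. Write $\mu=\mu_t^i$ and $Z=Z^i_{>t}$, so that $\mu_T^i=\mu(\cdot\mid Z)$. The total variation distance between the two laws of the next reply is at most

$$\frac1{\mu(\mathcal R_h)}\sum_u\big|\mu(\mathcal R_{h,u}\mid Z)-\mu(\mathcal R_{h,u})\big|.$$

By the second consequence above, Lemma B.1 applies under $\mathbb Q$. With Jensen's inequality, the expectation of this distance is at most

$$\sum_u\frac{\mu(\mathcal R_{h,u})}{\mu(\mathcal R_h)}\sqrt{\frac2n\ln\frac1{\mu(\mathcal R_{h,u})}}\le\sqrt{\frac{2(m+B)}n}.$$

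After $\sigma_T$, the two reply laws coincide.

Couple the processes with the same $\omega$, using a maximal coupling at each contact, until they disagree or a bad contact occurs. Since $m+B\le5NTB$ and $C\le NT/80$, the transcripts differ with probability at most

$$\frac1{100}+C\sqrt{\frac{2(m+B)}n}\le\frac2{100}.$$

So the success probability under $\mathbb P$ is at most $0.57$. By averaging, the same bound holds for randomized protocols with at most $C$ contacts.

Finally, suppose a protocol succeeds with probability $2/3$ and makes at most $(C+1)/20$ contacts in expectation. Stopping it after $C$ contacts leaves success probability at least $2/3-1/20>0.57$, a contradiction. Since $(C+1)/20\ge NT/2400$, the lemma follows. ∎

### C.3 Proofs of Theorem 4.1 and Corollary 4.1

**Theorem 4.1.** Set

$$n=16(Nd)^3B,\qquad\Lambda=\lceil2\log_2d\,\log_2n\rceil,\qquad G=4\Lambda,\qquad\ell=1.$$

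Let $J$ be the largest integer with $4G^{J(J+1)}\le d$. For $d\ge d_0$ we have $1\le J\le\log_2d-1$, so Lemma 4.1 applies. Lemma 4.2 applies because $T\le d$.

Maximality of $J$ gives $d<4T^2G^{4J+2}$. Also $J^2\ln G\le\ln d$. Hence

$$T\ge\tfrac12\sqrt d\,G^{-3J}\ge\tfrac12\sqrt d\,\exp\big(-3\sqrt{\ln d\cdot\ln G}\big),\qquad \ln G=O(\ln\ln(NBd)).$$

Draw the graph from Lemma 4.2. Let $\mathcal A_i$ consist of the public inequalities and those of client $i$'s edges. Define

$$f_i(x)=\frac1d\max\Big\{0,\ \max_{a\in\mathcal A_i}\big(-a(x)\big)\Big\}.$$

Client $i$ can construct $f_i$ from its own table, and $f_i$ satisfies Assumption 2.1. By Lemma 4.1(1), $f^*=0$.

If $f(\hat x)\le\epsilon$, then no inequality is violated by more than $Nd\epsilon\le1/(10d)$. By Lemma 4.1(2), $\hat x$ reveals the parity of $v_T$. Lemma 4.2 now gives $NT/2400$ contacts, which implies (3). ∎

**Corollary 4.1.** Take $N=2$ and $B=\lceil d^a\rceil$, with $n$, $\Lambda$ and $G$ as above. Fix $J$ with $1/(2J+2)<\gamma$. Let $\ell$ be the largest integer allowed by Lemma 4.1.

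Since $G=O_a(\log^2d)$, we get $T\ge\ell^J=d^{J/(2J+2)-o(1)}$. The linear program has polynomially many inequalities.

The two clients simulate a $p$-pass algorithm by passing its memory through the server. They determine the parity of $v_T$ with $2p$ contacts. Lemma 4.2 gives $p\ge T/2400\ge d^{1/2-\gamma}$ for large $d$. ∎

## D Detailed Proof of the Upper Bound

We prove Theorem 5.1. The constant $r$ is chosen small, then $c_0$ large, then $c_1\ge40$ large. Constants in $O(\cdot)$ expressions involving $r$ do not depend on $r$.

We maintain the following invariant at the start of each epoch:

$$f(y)\le f^*+\Delta,\qquad\langle u,y-x^*\rangle\le Q^5\Delta\quad\text{for all }u\in\partial f(y). \tag{13}$$

It holds initially because $f$ is $1$-Lipschitz and $\mathcal X$ has diameter $\sqrt d$.

### D.1 The Pilot Region

By (13), $\sum_ig_i(x^*)\le Q^5\Delta$. Markov's inequality gives $x^*\in P$ except with probability $Q^{-2}$.

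Each $g_i$ is $2\lambda_i$-Lipschitz and vanishes at $y$. So $P$ contains all points of $\mathcal X$ within distance $\rho\Delta/2$ of $y$. In particular, it contains a known ball of radius $\mathrm{poly}(\epsilon/(Nd))$.

Let $H=8Q^7N^{3/4}$. We claim that, except with probability $e^{-Q}$,

$$\#\{i:g_i(x)>\tau\}\le H\qquad\text{for every }x\in P. \tag{14}$$

Take a $\tau/8$-net of $\mathcal X$ of size $e^{O(Q)}$. Consider each net point at which at least $H$ residuals exceed $3\tau/4$. By a Chernoff bound and a union bound, $S_0$ contains at least $\rho H/2$ of those clients, simultaneously for all such net points.

If (14) failed at $x$, this would apply to the net point nearest to $x$. Those sampled clients would have $g_i(x)>\tau/2$. Then $\sum_{i\in S_0}g_i(x)\ge\rho H\tau/4=2\rho Q^7\Delta$, which contradicts $x\in P$.

### D.2 Accuracy of the Sampled Objective

Fix a step, and let $z$ and $\Sigma$ be the mean and covariance of $\pi_{\theta_{t-1}}$. Let $\mathcal E^+=\{x:\|x-z\|_z\le1/10\}$, which lies in $P$ by (S1).

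Suppose $g_i>\tau$ at some point of $\mathcal E^+$. Since $g_i$ is convex, it exceeds $\tau$ on a halfspace containing that point. By Lemma B.3(1), this halfspace has probability at least $1/e-1/10>1/4$. All the probes therefore miss it with probability at most $1/(NQ^3)$.

Thus, except with probability $Q^{-3}$, every client with $p_i=\rho$ has $g_i\le\tau$ throughout $\mathcal E^+$.

For fixed $x\in\mathcal E^+$, the error $\hat f(x)-f(x)$ is then a sum of independent centered terms. Each term is at most $\tau/\rho=\Delta N^{-1/2}$ in magnitude. Their total variance is at most $N\tau^2/\rho=\Delta^2N^{-1/4}$.

The error is $4/\rho$-Lipschitz, and $N\ge Q^{40}$. Bernstein's inequality on a net of $\mathcal E^+$ of size $e^{O(Q)}$ gives, except with probability $e^{-Q}$,

$$\sup_{\mathcal E^+}|\hat f-f|\le\delta:=\Delta Q^{-3}. \tag{15}$$

By (14) and a Chernoff bound, the cohort has at most $\mathrm{poly}(Q)N^{3/4}$ clients, except with probability $e^{-Q}$. The same holds for the pilot cohort.

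### D.3 Following the Central Path

Let $\beta_0=0$, and let $x_t$ minimize $\beta_tf+\Phi$. Then $\nabla\Phi(x_t)\in-\beta_t\partial f(x_t)$. Put $s=\|x_{t+1}-x_t\|_{x_t}$.

For $t\ge1$, let $h=r/(20\sqrt d)$. Monotonicity of $\partial f$, together with (S2) and (S3), gives

$$\frac{s^2}{1+s}\le\langle\nabla\Phi(x_{t+1})-\nabla\Phi(x_t),x_{t+1}-x_t\rangle\le h\,\langle\nabla\Phi(x_t),x_{t+1}-x_t\rangle\le h\sqrt d\,s.$$

For $t=0$, the second expression is at most $\beta_1\sqrt d=r^2/200$. In both cases $s\le r/10$.

We show by induction that

$$\|\theta_t-\nabla\Phi(x_t)\|^*_{x_t}\le r/10. \tag{16}$$

This is exact for $t=0$. Assume it for $t-1$. By (S1), the mean $z$ of $\pi_{\theta_{t-1}}$ satisfies $\|z-x_{t-1}\|_{x_{t-1}}\le r/10+O(r^2)$. Hence $\|x_t-z\|_z\le r/3$.

Log-concave fourth moments are bounded in terms of variances. So $\mathrm{poly}(Q)$ samples give, except with probability $Q^{-3}$,

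$$\|\hat z-z\|_z\le r^2,\qquad(1-r)\Sigma\preceq\hat\Sigma\preceq(1+r)\Sigma.$$

It follows that $\mathcal E\subseteq\mathcal E^+$ and $\|x_t-\hat z\|_{\hat\Sigma^{-1}}\le r/2$. By (S1), $\|\nabla q-\nabla\Phi\|_z^*=O(r^2)$ on $\mathcal E$. Hence $q-\Phi$ varies by $O(r^3)$ on $\mathcal E$.

Also $\beta_t\le32d/\Delta$, so $\beta_t\delta\le r^3$. Together with (15), this gives

$$\beta_tf(w_t)+\Phi(w_t)\le\beta_tf(x_t)+\Phi(x_t)+O(r^3). \tag{17}$$

On $\mathcal E$, the function $\Phi$ is $\frac12$-strongly convex in $\|\cdot\|_z$. Therefore $\|w_t-x_t\|_z=O(r^{3/2})$, and

$$\|\nabla q(w_t)-\nabla\Phi(x_t)\|^*_{x_t}=O(r^{3/2}).$$

For small $r$ this proves (16).

### D.4 The Next Anchor

Consider the last step of the epoch, where $\beta_t\ge16d/\Delta$. The subgradient inequality and (S3) give

$$0\le\beta_t\big(f(x_t)-f^*\big)\le\langle\nabla\Phi(x_t),x^*-x_t\rangle\le d.$$

Thus $f(x_t)\le f^*+\Delta/16$ and $\|x^*-x_t\|_{x_t}\le3d$.

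By convexity and (S3), $\Phi(x_t)-\Phi(w_t)\le O(r^{3/2})\sqrt d$. So (17) gives $f(w_t)\le f^*+\Delta/8$. By (15), we obtain two facts about $Y$:

- $f\le f^*+\Delta/2$ on $Y$;
- $Y$ contains every point of $\mathcal E$ at which $f\le f^*+\Delta/8$.

Put $\xi=r/(20d)$ and $w=(1-\xi)x_t+\xi x^*$. Then $w\in\mathcal E$ and $f(w)\le f(x_t)$, so $w\in Y$.

Let $y'$ be the new anchor. The point $y'+Q^{-3}(y'-w)$ lies in $Y$ with probability $(1+Q^{-3})^{-d}\ge1-Q^{-2}$. On this event, every $u\in\partial f(y')$ satisfies

$$\langle u,y'-w\rangle\le Q^3\Delta/2,\qquad\langle u,x_t-y'\rangle\le f(x_t)-f(y')\le\Delta/16.$$

Consequently,

$$\xi\langle u,y'-x^*\rangle=\langle u,y'-w\rangle+(1-\xi)\langle u,x_t-y'\rangle\le Q^3\Delta.$$

Since $1/\xi\le Q^2/2$, invariant (13) holds for $y'$ and $\Delta/2$.

### D.5 Counting Rounds and Bits

There are $O(\ln(d/\epsilon))$ epochs, each with $O(\sqrt d\ln(d/\epsilon))$ steps. The failure probabilities sum to $O(1/Q)$. Each step uses $O(\ln(NQ))$ sweeps, so the sweeps take the number of rounds stated in Theorem 5.1.

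All other work consists of $\mathrm{poly}(Q)$ queries to small cohorts:

- **Sampling from $\pi_{\theta_t}$.** Lemma B.3(2) applies once $\ln(2+\|\theta_t\|)\le\mathrm{poly}(Q)$. We have $\|\nabla\Phi(x_t)\|\le\beta_t$, and $P$ contains a ball of radius $\mathrm{poly}(\epsilon/(Nd))$. So the density of $\pi_{\nabla\Phi(x_t)}$ is at most $e^{\mathrm{poly}(Q)}$, and its variance in every direction is at least $e^{-\mathrm{poly}(Q)}$. Inequality (16) then gives the required bound.
- **Computing $w_t$ and sampling from $Y$.** Use coordinates in which $\mathcal E$ is the unit ball. There $\hat f$ is $\mathrm{poly}(N,d)$-Lipschitz, and $Y$ contains a ball of radius $e^{-\mathrm{poly}(Q)}$ around $w_t$. The ellipsoid method and Lemma B.3(2) apply.

We take the total variation error of each sample to be $e^{-Q}$. These queries cost $\mathrm{poly}(Q)(1+N^{3/4}/K)$ rounds in all, which is at most $N/K$ when $c_1$ is large. The server stops if a failure event causes it to exceed this budget.

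Finally, we bound the length of the replies. Each client subtracts $f_i(0)$. It then replaces $f_i$ by the maximum of all affine functions that lie below $f_i$ on $\mathcal X$, have slope of norm at most $1$, and have coefficients in $\frac\epsilon{8d}\mathbb Z$.

Rounding a subgradient toward zero and lowering the intercept shows that this maximum is within $\epsilon/2$ of $f_i$ on $\mathcal X$. It still satisfies Assumption 2.1. A first-order reply is now the description of an active affine piece, which takes $O(d\ln(d/\epsilon))$ bits. Running K-Probe on these losses with accuracy $\epsilon/2$ completes the proof. ∎
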